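\documentclass{amsproc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pr}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{conj}[thm]{Conjecture}
\newtheorem{df}[thm]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathcal L}
\newcommand{\EE}{\mathcal E}
\newcommand{\FF}{\mathcal F}
\newcommand{\DD}{\mathcal D}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[A Whitney theorem for singular eigenmaps]{A Whitney embedding theorem for singular eigenmaps with generic densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An eigenmap is useful for dimension reduction only if a small number of eigenfunctions can tell the points of the space apart. We prove that they can, for a generic density, on every compact geodesic space with a doubling measure and a diffusion satisfying two-sided Gaussian or sub-Gaussian heat kernel bounds. Any $N>2D$ non-constant eigenfunctions of the weighted Laplacian then define a topological embedding, where $D$ is an explicit finite exponent. For generic densities, three eigenfunctions embed the Sierpinski gasket, four embed any planar Sierpinski carpet, and $2n+1$ embed a compact $n$-manifold, with or without boundary, or a compact $\mathrm{RCD}(K,n)$ space. Genericity cannot be omitted, and the condition $N>2D$ cannot be weakened in general. The proof uses no unique continuation.
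\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Embeddings by Laplace eigenfunctions have been studied both in geometry \cite{BBG94,JMS08,Bat14,Por16,AHPT21} and in data analysis, where they underlie the algorithm of Belkin and Niyogi \cite{BN03}. That algorithm joins nearby sample points by edges and uses a few eigenvectors of the resulting graph Laplacian as coordinates. If the points are drawn from a density $g$ on a manifold, the rescaled random walk Laplacian approximates
\begin{equation}\label{eq:Lg}
\LL_g f=g^{-2}\operatorname{div}(g^2\nabla f),
\end{equation}
and the output approximates an eigenmap $\Phi=(\phi_1,\dots,\phi_N)$ built from eigenfunctions of $\LL_g$; see \cite{GGHS20}.

A justification of the method has two parts. The graph eigenmaps should converge to $\Phi$, and $\Phi$ should be injective for a small $N$. Akwei et al.\ \cite{A24} proposed studying eigenmaps on singular spaces, especially fractals and manifolds with boundary, and formulated conjectures on the first part. Other work on convergence for singular spaces includes \cite{Ain21,Div26}. The second part is the premise of Question (4) in \cite[Section 2.2]{A24}. In \cite[Section 6.3]{A24} it is observed numerically that the eigenmap of the Sierpinski gasket still looks like a gasket, and that the theory for manifolds offers no explanation.

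The present paper concerns the second part. Some restriction is needed: on the Vicsek set with its uniform measure, no finite eigenmap is injective (Proposition \ref{pr:vicsek}). We show that every such failure can be removed by an arbitrarily small change of the density, and that the number of eigenfunctions then required is as small as in Whitney's general position theorem.

More precisely, let $X$ be a compact geodesic space with a doubling measure and two-sided heat kernel bounds. Theorem \ref{thm:main} says that after a random perturbation of the density, almost surely \emph{any} $N>2D$ non-constant eigenfunctions embed $X$ in $\R^N$, and any $N>D$ of them determine almost every point. The exponent $D$ is always finite. It is the dimension of a manifold, and it is the spectral dimension of the gasket and of planar carpets. The theorem concerns the limiting operator $\LL_g$. It does not address convergence of graph Laplacians, and it gives no bound on distortion.

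Generic properties of eigenfunctions are usually proved by transversality, with unique continuation supplying the non-degeneracy. Unique continuation is false in our generality, since the gasket has localized eigenfunctions. Its replacement, in Section \ref{sec:trans}, is the main step of the proof. On fractals, the singularity of energy measures forces certain products of solutions to be linearly independent. In the Gaussian case, we show that a linear dependence forces a second variation to have infinite rank, which is enough to exclude it generically.

\section{Framework}

\subsection{Spaces and weighted Laplacians}

\begin{df}\label{def:space}
A heat kernel space is a compact geodesic metric space $(X,d)$ with more than one point, equipped with a doubling Borel probability measure $\mu$ and a strongly local regular Dirichlet form $(\EE,\FF)$ on $L^2(\mu)$, whose semigroup $P_t=e^{t\LL}$ has a continuous kernel with the following property. For some $\beta\ge2$, all $x,y\in X$ and all $0<t\le1$, the kernel $p_t(x,y)$ is bounded above and below by expressions
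\begin{equation}\label{eq:HK}
\frac{c_1}{\mu(B(x,t^{1/\beta}))}\exp\Bigl(-c_2\bigl(d(x,y)^\beta/t\bigr)^{1/(\beta-1)}\Bigr),
\end{equation}
where the positive constants $c_1,c_2$ may differ in the two bounds.
\end{df}

Throughout, $X$ is a heat kernel space. The measure $\mu$ has full support and no atoms, and $\FF$ embeds compactly in $L^2(\mu)$. We write $\|f\|_\FF^2=\EE(f)+\|f\|_2^2$, and $\Gamma(f,h)$ for the energy measure, which has total mass $\EE(f,h)$. Integrals are with respect to $\mu$ unless another measure is shown. We use three known facts.

\begin{itemize}
\item[(K1)] In this setting \eqref{eq:HK} is equivalent, with control of the constants, to a cutoff Sobolev inequality together with the Poincar\'e inequality
\[
\int_{B}|f-f_B|^2\le Cr^\beta\,\Gamma(f,f)(B(x,Cr)),\qquad B=B(x,r),
\]
where $f_B$ is the mean on $B$. Hence \eqref{eq:HK} is stable when $\Gamma$ and $\mu$ are multiplied by a weight bounded above and below. See \cite{BBK06,GHL15}, and \cite[Section 2]{KM20} for a formulation that includes compact spaces.
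\item[(K2)] For some $\alpha\in(0,1]$ the operator $G=(1-\LL)^{-1}$ is bounded from $L^\infty$ to $C^\alpha(X)$. This follows by integrating the H\"older estimate for $P_t$ in \cite{BGK12}.
\item[(K3)] If $\beta>2$, every energy measure is singular with respect to $\mu$. If $\beta=2$, every energy measure is absolutely continuous and $d$ is comparable to the intrinsic metric \cite[Theorem 2.13]{KM20}. In the latter case $\Gamma(f,h)=(\nabla f\cdot\nabla h)\mu$ for a local derivation $\nabla$ with values in a measurable field of Hilbert spaces \cite{HRT13}, and Lipschitz functions lie in $\FF$ with $|\nabla f|\le C\operatorname{Lip}(f)$ \cite{KZ12}.
\end{itemize}

By doubling, there is $Q$ such that $\mu(B(x,r))\ge cr^Q$ for $r\le1$. Fix any such $Q$ and any $\alpha$ as in (K2), and set
\begin{equation}\label{eq:D}
D=\begin{cases}2Q/\beta&\text{if }Q\le\beta,\\ 2+(Q-\beta)/\alpha&\text{if }Q>\beta.\end{cases}
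\end{equation}
On an Ahlfors $Q$-regular space, $2Q/\beta$ is the spectral dimension.

\begin{df}
For a strictly positive $g\in C(X)$, let $\LL_g$ be the generator of the form $\int g^2\,d\Gamma(f,f)$, $f\in\FF$, on $L^2(g^2\mu)$. Let $\phi_0,\phi_1,\dots$ be an orthogonal basis of eigenfunctions of $-\LL_g$, in increasing order of eigenvalue, so that $\phi_0$ is constant. The eigenmap of a finite set $I\subset\{1,2,\dots\}$ is $\Phi_I=(\phi_k)_{k\in I}:X\to\R^I$.
\end{df}

On a manifold this is \eqref{eq:Lg} with Neumann boundary conditions. On the line it is, up to sign, the operator of \cite[Section 5]{A24}.

It is convenient to parametrize densities by potentials. Let $\DD=G\,C(X)$, with norm $\|f\|_\DD=\|(1-\LL)f\|_\infty$. The averages $s^{-1}\int_0^sP_th\,dt$ show that $\DD$ is dense in $C(X)$, and also in $C(X)\cap\FF$ with the norm $\|h\|_\infty+\|h\|_\FF$.

For $V\in C(X)$, let $H_V=-\LL+V$ have eigenvalues $\lambda_0\le\lambda_1\le\cdots$ and orthonormal eigenfunctions $\psi_k$. The kernel of $e^{-tH_V}$ lies between $e^{-t\|V\|_\infty}p_t$ and $e^{t\|V\|_\infty}p_t$. So the $\psi_k$ are bounded, and hence lie in $\DD$ by (K2). Moreover $\lambda_0$ is simple and we may take $\psi_0>0$. For $g=\psi_0$ and bounded $f\in\FF$, the Leibniz rule gives
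\[
\EE(gf)+\int(V-\lambda_0)g^2f^2=\int g^2\,d\Gamma(f,f).
\]
Therefore $-\LL_g=g^{-1}(H_V-\lambda_0)g$, and
\begin{equation}\label{eq:ratio}
\phi_k=\psi_k/\psi_0.
\end{equation}
Conversely, each strictly positive $g\in\DD$ is a multiple of the ground state for $V=\LL g/g$.

\begin{df}\label{def:random}
Let $g_0\in\DD$ be a strictly positive probability density. Let $v_1,v_2,\dots$ have dense span in $C(X)$ and satisfy $\sum\|v_j\|_\infty<\infty$. With $\tau_j$ independent and uniform on $[-1,1]$, put
\[
V=\LL g_0/g_0+\sum_j\tau_jv_j,\qquad g=\psi_0\Big/\int\psi_0 .
\]
We call $g$ a random perturbation of $g_0$.
\end{df}

By making $\sum\|v_j\|_\infty$ small we can keep $g$ as close to $g_0$ in $\DD$ as we wish.

\subsection{Main result and some known results}

\begin{thm}\label{thm:main}
Let $X$ be a heat kernel space, and let $g$ be a random perturbation as in Definition \ref{def:random}. Almost surely, all eigenvalues of $\LL_g$ are simple and the following hold for every finite $I\subset\{1,2,\dots\}$.
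\begin{enumerate}
\item[(a)] If $|I|>2D$, then $\Phi_I$ is a homeomorphism of $X$ onto its image.
\item[(b)] If $|I|>D$, then $\Phi_I^{-1}(\Phi_I(x))=\{x\}$ for $\mu$-almost every $x$.
\item[(c)] If $X$ is a closed Riemannian $n$-manifold, $\LL$ is its Laplace--Beltrami operator and $|I|\ge2n+1$, then $\Phi_I$ is a $C^1$ embedding.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:residual}
Give the strictly positive continuous probability densities on a heat kernel space the uniform topology. For a residual set of them, all eigenvalues of $\LL_g$ are simple and every $\Phi_I$ with $|I|>2D$ is a topological embedding.
\end{cor}

B\'erard, Besson and Gallot \cite{BBG94} embed a closed manifold using all its eigenfunctions, and \cite{AHPT21} does the same for compact $\mathrm{RCD}$ spaces. Jones, Maggioni and Schul \cite{JMS08} construct local charts from selected eigenfunctions when the metric is H\"older continuous. Bates \cite{Bat14} and Portegies \cite{Por16} embed closed manifolds by finitely many eigenfunctions, whose number depends on Ricci curvature, injectivity radius and volume. These results need no genericity, and several of them control distortion. For harmonic functions there are Kigami's embedding of the gasket \cite{Kig93} and the theorem of Greene and Wu \cite{GW75} that $2n+1$ harmonic functions embed an open manifold. We know of no earlier bound for eigenmaps that depends only on the dimension, even for manifolds, and of no earlier embedding of a carpet by finitely many eigenfunctions.

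Several ideas in the proof come from earlier work. Generic simplicity and the use of transversality for eigenfunctions go back to Albert \cite{Alb75} and Uhlenbeck \cite{Uhl76}. The covering argument of Section \ref{sec:proof} is that of Sauer, Yorke and Casdagli \cite{SYC91}, and statement (b) is modeled on \cite{BGS20}. The use of singular energy measures in Section \ref{ssec:singular} adapts the argument of Ben-Bassat, Strichartz and Teplyaev \cite{BST99} that the domain of the gasket Laplacian is not an algebra. The test functions in Section \ref{ssec:gauss} are analogues of the laminates of small amplitude homogenization \cite{Tar90}.

\section{Eigenfunctions of a random potential}

Suppose $\lambda_k$ is simple. Let $\Pi_k$ be the projection onto $\psi_k$, let $A_k=H_V-\lambda_k$, and let $R_k$ be the reduced resolvent. Thus $R_k\psi_k=0$ and $R_kA_k=A_kR_k=1-\Pi_k$. The operator $R_k$ is bounded from $\FF^*$ to $\FF$.

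By (K2), $G$ is compact on $C(X)$. With $W=1+\lambda_k-V$ we have
\[
R_k+\Pi_k=\bigl(1+G(\Pi_k-W)\bigr)^{-1}G.
\]
So by the Fredholm alternative $R_k$ is also bounded from $L^\infty$ to $C(X)$ and from $C(X)$ to $\DD$. By the implicit function theorem, $(\lambda_k,\psi_k)\in\R\times\DD$ is locally a real analytic function of $V\in C(X)$, and then $R_k:L^\infty\to C(X)$ depends continuously on $V$. The usual expansion, with $\lambda_k'=\int v\psi_k^2$ and a scalar $\gamma$, is
\begin{equation}\label{eq:RS}
\psi_k^{V+tv}=\psi_k-tR_k(v\psi_k)+t^2\Bigl(R_k\bigl((v-\lambda_k')R_k(v\psi_k)\bigr)+\gamma\psi_k\Bigr)+O(t^3).
\end{equation}

\begin{lem}\label{lem:regular}
For the random potential of Definition \ref{def:random}, almost surely every $\lambda_k$ is simple and every $\psi_k$ is non-zero $\mu$-almost everywhere.
\end{lem}

\begin{proof}
By Fubini's theorem, a Borel subset of $[-1,1]^{\mathbb N}$ is null if, for some $j$, it meets each line parallel to the $j$th axis in a countable set.

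Suppose $\lambda_k=\dots=\lambda_{k+q-1}$ has multiplicity exactly $q\ge2$. The matrix of multiplication by $v$ on this eigenspace is not scalar for all $v$, since otherwise $\psi_k\psi_{k+1}=0$ and $\psi_k^2=\psi_{k+1}^2$. Hence it is non-scalar for some $v_j$. By first order perturbation theory, these $q$ eigenvalues of $H_{V+tv_j}$ are not all equal for small $t\ne0$. So for each $k,q,j$ the event just described is null. This proves simplicity.

Now let $O\subset C(X)$ be an open ball on which $\lambda_k$ is simple and $\psi_k^V$ is analytic. Consider the closed set
\[
Z=\{w\in X:\psi_k^V(w)=0\text{ for all }V\in O\}.
\]
We claim that $\mu(Z)=0$. Let $f$ be bounded and vanish off $Z$. Differentiating $\int f\psi_k^V=0$ gives $\int v\,\psi_k^VR_k^Vf=0$ for every $v$. So the continuous function $\psi_k^VR_k^Vf$ vanishes identically for each $V\in O$. If $w\notin Z$, then $\psi_k^V(w)\ne0$ for a dense set of $V\in O$, and therefore $R_k^Vf(w)=0$ for all $V\in O$.

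Thus the self-adjoint operator $R_k^V$ preserves $L^2(Z)$ and commutes with $\mathbf 1_Z$. It has the same eigenspaces as $H_V$, so $e^{-H_V}$ also commutes with $\mathbf 1_Z$. The kernel of $e^{-H_V}$ is strictly positive, which forces $\mu(Z)\in\{0,1\}$. Since $\psi_k\neq0$, the claim follows.

For $w\notin Z$, the analytic function $F(V)=\psi_k^V(w)$ is not identically zero on $O$. At each of its zeros, some iterated derivative in the directions $v_j$ is therefore non-zero. Taking one of least order, we see that the zero set is covered by countably many sets $\{F_1=0,\ \partial_{v_j}F_1\ne0\}$, where $F_1$ is $F$ or one of its iterated derivatives. Each of these sets has probability zero. By Fubini's theorem, almost surely on the event $V\in O$ we have $\psi_k\neq0$ almost everywhere. Countably many balls $O$ cover the set where $\lambda_k$ is simple.
\end{proof}

\section{The dimension of the image of an eigenmap}

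For $0<r\le1$, let $\mathcal B_r$ be the family of balls of radius $r$ centered on a maximal $r$-separated set. These balls cover $X$ with bounded overlap, and there are at most $Cr^{-Q}$ of them.

\begin{lem}\label{lem:osc}
If $f\in\DD$, then $\sum_{B\in\mathcal B_r}(\osc_Bf)^2\le Cr^{\beta-Q}\|f\|_\DD^2$.
\end{lem}

\begin{proof}
Put $s=r^\beta$ and $t=c_0s$. If $c_0>0$ is a small enough constant, then \eqref{eq:HK} and doubling give $p_t(x,y)\le Cp_s(z,y)$ whenever $d(x,z)\le2r$. We have $\|f-P_tf\|_\infty\le t\|\LL f\|_\infty$. For $x\in B$, Jensen's inequality gives
\[
|P_tf(x)-f_B|^2\le\frac{C}{\mu(B)}\int_B\int_Xp_s(z,y)\bigl(f(y)-f(z)\bigr)^2\,d\mu(y)\,d\mu(z).
\]
The same integral taken over $X\times X$ is at most $2s\EE(f)$. Summing over $B$, we obtain the bound $Cr^{-Q}\bigl(s^2\|\LL f\|_\infty^2+s\EE(f)\bigr)$.
\end{proof}

\begin{pr}\label{pr:cover}
Let $\tau\mapsto f^\tau\in\DD^q$ be analytic near a compact set $\mathsf T\subset\R^m$, and let $p>D$. For $0<\epsilon<1$, the space $X$ can be covered by $C\epsilon^{-p}$ sets on each of which every $f^\tau$, $\tau\in\mathsf T$, has oscillation at most $\epsilon$.
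\end{pr}

\begin{proof}
Cover $\mathsf T$ by finitely many neighborhoods on which a power series for $f^\tau$ converges absolutely. This gives $f_j\in\DD$ with $\sum\|f_j\|_\DD<\infty$ such that, for every ball $B$,
\[
o(B):=\sup_{\tau\in\mathsf T}\osc_Bf^\tau\le\sum_j\osc_Bf_j .
\]
By Lemma \ref{lem:osc} and Minkowski's inequality, $\sum_{B\in\mathcal B_r}o(B)^2\le Cr^{\beta-Q}$. By (K2), $o(B)\le Cr^\alpha$ for $B\in\mathcal B_r$.

If $Q<\beta$ we may assume $p\le2$, and H\"older's inequality gives
\[
\sum_{B\in\mathcal B_r}o(B)^p\le Cr^{-Q(1-p/2)}r^{(\beta-Q)p/2}=Cr^{\beta p/2-Q}.
\]
If $Q\ge\beta$, then $p>2$ and the same sum is at most $Cr^{\alpha(p-2)+\beta-Q}$. In both cases the exponent is positive, by \eqref{eq:D}. Hence among the balls of all the generations $\mathcal B_{2^{-i}}$, $i\ge0$, at most $C\epsilon^{-p}$ have $o(B)>\epsilon$.

For each $x\in X$, take a ball containing $x$ with $o(B)\le\epsilon$, from the earliest possible generation. Either it belongs to $\mathcal B_1$, or it meets a ball $B'$ of the preceding generation with $o(B')>\epsilon$. By doubling, each $B'$ meets a bounded number of balls of the next generation. So at most $C\epsilon^{-p}$ balls are selected.
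\end{proof}

\section{Transversality without unique continuation}\label{sec:trans}

In this section $J$ is a finite set of indices. The potential $V$ is such that, for $k\in J$, the eigenvalue $\lambda_k$ is simple and $\psi_k\neq0$ almost everywhere. We fix $x\ne y$ and $c\in\R$, write $\ell(f)=f(x)-cf(y)$, and assume that
\begin{equation}\label{eq:coinc}
\ell(\psi_k)=0\qquad\text{for all }k\in J.
\end{equation}
For potentials $V'$ near $V$, define $F(V')=\bigl(\ell(\psi_k^{V'})\bigr)_{k\in J}\in\R^J$.

\begin{pr}\label{pr:trans}
At least one of the following holds.
\begin{enumerate}
\item[(i)] The differential of $F$ at $V$ is onto $\R^J$.
\item[(ii)] We have $\beta=2$, and for some $a\in\R^J$ the function $a\cdot F$ has a critical point at $V$ whose Hessian has infinite rank.
\end{enumerate}
\end{pr}

The proof occupies the rest of the section.

\subsection{The first variation}

Let $X'=X\setminus\{x,y\}$.

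\begin{lem}\label{lem:u}
For $k\in J$ there is a non-zero $u_k\in L^1$ such that $\ell(R_kf)=\int u_kf$ for all bounded $f$. On $X'$ it is locally bounded and locally in $\FF$, and
\begin{equation}\label{eq:weak}
\EE(u_k,\varphi)=\int(\lambda_k-V)u_k\varphi
\end{equation}
for all $\varphi\in\FF$ with compact support in $X'$.
\end{lem}

\begin{proof}
Iterating $R_k=(1-\Pi_k)G+R_kWG$ and using \eqref{eq:coinc} gives
\[
\ell(R_kf)=\sum_{i=0}^{m-1}\ell\bigl(G(WG)^if\bigr)+\ell\bigl(R_k(WG)^mf\bigr).
\]
The kernel of $G^i$ is a multiple of $\int_0^\infty t^{i-1}e^{-t}p_t\,dt$. It is integrable in each variable and bounded away from the diagonal, and it is bounded everywhere if $i>Q/\beta$. Taking $m>Q/\beta$, we see that $u_k$ exists and that
\[
|u_k|\le C+C\sum_{i=1}^m\bigl(G^i(x,\cdot)+G^i(y,\cdot)\bigr).
\]
In particular, $u_k$ is locally bounded on $X'$. Also $\int u_kA_k\varphi=\ell(\varphi)$ for $\varphi\in\DD$. Since $\ell$ does not vanish on $\DD$, we have $u_k\ne0$.

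Taking $\varphi=p_t(w,\cdot)$ shows that $u^t=P_tu_k\in\DD$ satisfies
\[
-\LL u^t=P_t\bigl((\lambda_k-V)u_k\bigr)+p_t(x,\cdot)-c\,p_t(y,\cdot).
\]
By \eqref{eq:HK}, both $u^t$ and $\LL u^t$ are locally bounded on $X'$, uniformly in $t$. So for $\chi\in\FF\cap C_c(X')$ the energy
\[
\EE(\chi u^t)=\int(u^t)^2\,d\Gamma(\chi,\chi)-\int\chi^2u^t\LL u^t
\]
is bounded. Hence $\chi u^t\to\chi u_k$ weakly in $\FF$ as $t\to0$, and \eqref{eq:weak} follows.
\end{proof}

By \eqref{eq:RS}, the derivative of $\ell(\psi_k)$ in the direction $v$ is $-\int v\,u_k\psi_k$. Define
\[
\mathcal A=\Bigl\{a\in\R^J:\sum_ka_ku_k\psi_k=0\text{ almost everywhere}\Bigr\}.
\]
Then $V$ is a critical point of $a\cdot F$ exactly when $a\in\mathcal A$, and (i) says that $\mathcal A=\{0\}$.

The subspace $\mathcal A$ contains no coordinate vector, because $u_k\neq0$ and $\psi_k\ne0$ almost everywhere. The $\lambda_k$ are distinct, so every non-zero subspace invariant under $(a_k)\mapsto(\lambda_ka_k)$ contains a coordinate vector. To prove (i), it is therefore enough to show that
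\begin{equation}\label{eq:inv}
(a_k)\in\mathcal A\quad\Longrightarrow\quad(\lambda_ka_k)\in\mathcal A.
\end{equation}

For $\chi\in\FF\cap C_c(X')$, the Leibniz rule and \eqref{eq:weak} give
\begin{align*}
\EE(u_k\psi_k,\chi)&=\EE(u_k,\psi_k\chi)+\EE(\psi_k,u_k\chi)-2\int\chi\,d\Gamma(u_k,\psi_k)\\
&=2\int\chi(\lambda_k-V)u_k\psi_k-2\int\chi\,d\Gamma(u_k,\psi_k).
\end{align*}
Multiplying by $a_k$ and summing, we find that for $a\in\mathcal A$,
\begin{equation}\label{eq:key}
\sum_ka_k\Gamma(u_k,\psi_k)=\Bigl(\sum_ka_k\lambda_ku_k\psi_k\Bigr)\mu\qquad\text{on }X'.
\end{equation}

\subsection{Singular energy measures, $\beta>2$}\label{ssec:singular}

By (K3), the left side of \eqref{eq:key} is singular with respect to $\mu$, while the right side is absolutely continuous. Both therefore vanish. This proves \eqref{eq:inv}, so (i) always holds when $\beta>2$.

\subsection{Oscillating perturbations, $\beta=2$}\label{ssec:gauss}

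Assume that (ii) fails, and fix $a\in\mathcal A$. By \eqref{eq:key}, to prove \eqref{eq:inv} we must show that
\begin{equation}\label{eq:goal}
\sum_ka_k\nabla u_k\cdot\nabla\psi_k=0\qquad\text{almost everywhere.}
\end{equation}
It suffices to do so on an arbitrary open set $U$ with closure in $X'$.

The rank of a quadratic form means the rank of its symmetric bilinear form. Having finite rank is preserved by composition with a linear map, by adding a product of two linear functionals, and by continuous extension from a dense subspace.

For $z=u_k$ or $z=\psi_k$, and $h\in L^\infty(U)$, define $S_zh\in\FF^*$ by
\[
\langle S_zh,\varphi\rangle=\int h\bigl(\nabla z\cdot\nabla\varphi-(\lambda_k-V)z\varphi\bigr).
\]

\begin{lem}\label{lem:hess}
The form $b(h)=\sum_ka_k\langle S_{u_k}h,R_kS_{\psi_k}h\rangle$ tends to zero along every sequence that tends to zero weak-$*$ in $L^\infty(U)$.
\end{lem}

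\begin{proof}
The Hessian of $a\cdot F$ at $V$ has finite rank, because (ii) fails. By \eqref{eq:RS} and \eqref{eq:coinc}, the form
\[
v\mapsto\sum_ka_k\int vu_k\,R_k(v\psi_k)
\]
therefore has finite rank on $C(X)$.

Choose a Lipschitz function $\chi$ with compact support in $X'$ and $\chi=1$ on $U$. For $h\in C(X)\cap\FF$, define $T_zh\in\FF^*$ by
\[
\langle T_zh,\varphi\rangle=\int(z\nabla h-h\nabla z)\cdot\nabla(\chi\varphi)+\int(\lambda_k-V)hz\chi\varphi .
\]
Then $\|T_zh\|_{\FF^*}\le C(\|h\|_\infty+\|h\|_\FF)$. For bounded $\varphi\in\FF$, testing the equation for $z$ against $h\chi\varphi$ shows that $\langle T_zh,\varphi\rangle=\EE(h,\chi z\varphi)$. So if $h\in\DD$, then $T_zh=vz$ with $v=-\chi\LL h\in C(X)$. By density of $\DD$, the form
\[
h\mapsto\sum_ka_k\langle T_{u_k}h,R_kT_{\psi_k}h\rangle
\]
has finite rank on $C(X)\cap\FF$.

Let $h$ be Lipschitz with compact support in $U$. Then $T_zh=A_k(hz)-2S_zh$. Since $R_kA_k=1-\Pi_k$, the following holds up to a form of finite rank:
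\[
\langle T_{u_k}h,R_kT_{\psi_k}h\rangle
=\langle T_{u_k}h,h\psi_k\rangle-2\langle S_{\psi_k}h,hu_k\rangle+4\langle S_{u_k}h,R_kS_{\psi_k}h\rangle .
\]
Put $m_k=\nabla u_k\cdot\nabla\psi_k-(\lambda_k-V)u_k\psi_k$. Expanding, the first two terms on the right add up to
\[
\int\Bigl(u_k\psi_k|\nabla h|^2-h\nabla h\cdot\nabla(u_k\psi_k)-3h^2m_k\Bigr).
\]
We have $\sum a_ku_k\psi_k=0$, and $\sum a_km_k=0$ by \eqref{eq:key}. These terms thus cancel in the sum over $k$, and $b$ has finite rank on Lipschitz functions with compact support in $U$.

Such functions are dense in $L^2(U,\nu)$, where $\nu=\bigl(1+\sum_k(|\nabla u_k|^2+|\nabla\psi_k|^2)\bigr)\mu$, and $b$ is bounded on that Hilbert space. So $b$ has finite rank there, and tends to zero along weakly null sequences. A weak-$*$ null sequence in $L^\infty(U)$ is weakly null in $L^2(U,\nu)$.
\end{proof}

We evaluate $b$ on functions concentrated on thin, sparse layers along the level sets of a function $f$.

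\begin{lem}\label{lem:layers}
Let $f\in\DD$ and $\Lambda\geq1$. Let $E\subset U$ be a Borel set on which $|\nabla f|\ge1/\Lambda$, and on which $|\nabla f|$, $|\nabla u_k|$, $|\nabla\psi_k|$ and the Hardy--Littlewood maximal function of $|\nabla f|^2$ are at most $\Lambda$. Let $\theta$ be smooth and $1$-periodic, with
\[
\int_0^1\theta=0,\qquad\int_0^1\theta^2=1,\qquad\int_0^1|\theta|=\eta .
\]
Then $h_\omega=\mathbf 1_E\,\theta(\omega f)$ tends to zero weak-$*$ as the integer $\omega$ tends to infinity, and
\[
\limsup_{\omega\to\infty}\Bigl|\langle S_{u_k}h_\omega,R_kS_{\psi_k}h_\omega\rangle-\int_E\frac{(\nabla u_k\cdot\nabla f)(\nabla\psi_k\cdot\nabla f)}{|\nabla f|^2}\Bigr|\le C\eta .
\]
The constant $C$ does not depend on $\theta$.
\end{lem}

\begin{proof}
All constants $C$ below are independent of $\theta$ and $\omega$. The Poincar\'e inequality and the bound on the maximal function imply, by the standard telescoping argument \cite{HKST15}, that $f|_E$ is Lipschitz. Let $\tilde f$ be a Lipschitz extension of $f|_E$ to $X$. By locality, $\nabla\tilde f=\nabla f$ almost everywhere on $E$.

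\emph{Step 1: equidistribution and sparseness.} For $\Psi\in C^1(\R)$ and Lipschitz $\zeta$,
\begin{equation}\label{eq:coarea}
\int\zeta\,\Psi'(f)|\nabla f|^2=-\int\Psi(f)\bigl(\nabla\zeta\cdot\nabla f+\zeta\LL f\bigr).
\end{equation}
With $\zeta=1$, this shows that the image of $|\nabla f|^2\mu$ under $f$ has a bounded density on $\R$. So the image of $\mathbf 1_E\mu$ is absolutely continuous. The Riemann--Lebesgue lemma now gives
\begin{equation}\label{eq:equi}
h_\omega\to0\quad\text{and}\quad h_\omega^2\to\mathbf 1_E\qquad\text{weak-$*$ in }L^\infty .
\end{equation}

Next let $B\in\mathcal B_{1/\omega}$ meet $E$. The set $f(B\cap E)$ lies in an interval of length at most $C/\omega$ whose endpoints are zeros of $\theta(\omega\,\cdot)$. Let $\Psi'$ equal $|\theta(\omega\,\cdot)|$ on this interval and $0$ elsewhere, normalized so that $0\le\Psi\le C\eta/\omega$. Take $0\le\zeta\le1$ equal to $1$ on $B$, supported in $2B$, with $|\nabla\zeta|\le C\omega$. The maximal function bound gives $\int_{2B}|\nabla f|\le C\mu(B)$. Then \eqref{eq:coarea} and $|\nabla f|\geq1/\Lambda$ on $E$ yield
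\begin{equation}\label{eq:sparse}
\int_B|h_\omega|\le C\eta\,\mu(B).
\end{equation}
This is trivially true for balls that miss $E$.

For $z=u_k$ or $\psi_k$, decompose
\[
\mathbf 1_E\nabla z=\kappa_z\nabla f+Y_z,\qquad\kappa_z=\mathbf 1_E\frac{\nabla z\cdot\nabla f}{|\nabla f|^2}.
\]
Both $\kappa_z$ and $Y_z$ are bounded and vanish off $E$, and $Y_z\cdot\nabla f=0$.

\emph{Step 2: the part tangent to the layers is small.} We claim that if $\|\varphi_\omega\|_\FF\le1$, then
\begin{equation}\label{eq:tangent}
\limsup_{\omega\to\infty}\Bigl|\int h_\omega Y_z\cdot\nabla\varphi_\omega\Bigr|\le C\eta .
\end{equation}
Take a partition of unity $(\zeta_B)_{B\in\mathcal B_{1/\omega}}$ with $\zeta_B$ supported in $2B$ and $C\omega$-Lipschitz. Put $\bar\varphi_\omega=\sum_B(\varphi_\omega)_B\zeta_B$ and $\varphi_\omega'=\varphi_\omega-\bar\varphi_\omega$. The Poincar\'e inequality and doubling give the standard bounds
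\[
\sum_B\mu(B)\|\nabla\bar\varphi_\omega\|_{L^\infty(B)}^2\le C,\qquad\|\varphi'_\omega\|_2\le C/\omega,\qquad\|\varphi'_\omega\|_\FF\le C.
\]
By the first bound, \eqref{eq:sparse} and the Cauchy--Schwarz inequality, $\bar\varphi_\omega$ contributes at most $C\eta$ to \eqref{eq:tangent}.

Since $Y_z\cdot\nabla\tilde f=0$, the contribution of $\varphi'_\omega$ equals
\[
\int Y_z\cdot\nabla\bigl(\theta(\omega\tilde f)\,\varphi'_\omega\bigr).
\]
For fixed $\theta$, the functions $\theta(\omega\tilde f)\varphi'_\omega$ are bounded in $\FF$ and tend to zero in $L^2$. They therefore tend to zero weakly in $\FF$, and this contribution tends to zero. This proves \eqref{eq:tangent}.

\emph{Step 3: the part normal to the layers is asymptotically a gradient.} Let $\Theta$ be a periodic primitive of $\theta$. Choose Lipschitz functions $\kappa_{z,\omega}\to\kappa_z$ in $L^2$, converging slowly enough that $\EE(\kappa_{z,\omega})=o(\omega^2)$. Set
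\[
w_{z,\omega}=\omega^{-1}\kappa_{z,\omega}\Theta(\omega\tilde f).
\]
Then $w_{z,\omega}\to0$ and $\nabla w_{z,\omega}-h_\omega\kappa_z\nabla f\to0$ in $L^2$. By \eqref{eq:equi}, $\limsup\|w_{z,\omega}\|_\FF\le C$.

The function $h_\omega(\lambda_k-V)z$ tends to zero weakly in $L^2$, hence in norm in $\FF^*$. Together with Step 2, this gives
\[
\limsup_{\omega\to\infty}\|S_zh_\omega-A_kw_{z,\omega}\|_{\FF^*}\le C\eta .
\]
Since $\eta\le1$ and $A_kR_kA_k=A_k$, we conclude that
\[
\limsup_{\omega\to\infty}\bigl|\langle S_{u_k}h_\omega,R_kS_{\psi_k}h_\omega\rangle-\langle A_kw_{u_k,\omega},w_{\psi_k,\omega}\rangle\bigr|\le C\eta .
\]
By \eqref{eq:equi}, the last pairing converges to $\int_E\kappa_{u_k}\kappa_{\psi_k}|\nabla f|^2$.
\end{proof}

\begin{proof}[Completion of the proof of Proposition \ref{pr:trans}]
By concentrating $\theta$ on a short interval, we can make $\eta$ arbitrarily small. Lemmas \ref{lem:hess} and \ref{lem:layers} therefore give
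\[
\int_E\frac{\sum_ka_k(\nabla u_k\cdot\nabla f)(\nabla\psi_k\cdot\nabla f)}{|\nabla f|^2}=0
\]
for every set $E$ allowed in Lemma \ref{lem:layers}. Borel subsets of allowed sets are allowed. As $\Lambda\to\infty$, allowed sets exhaust $U\cap\{\nabla f\ne0\}$ up to a null set. So the numerator vanishes almost everywhere on $U$.

Apply this to all rational linear combinations $f$ of the $\psi_k$, $k\in J$. At almost every point of $U$, the quadratic form
\[
\xi\mapsto\sum_ka_k(\nabla u_k\cdot\xi)(\nabla\psi_k\cdot\xi)
\]
then vanishes on the span of the vectors $\nabla\psi_k$. Its trace on this span is $\sum_ka_k\nabla u_k\cdot\nabla\psi_k$. This proves \eqref{eq:goal}, hence \eqref{eq:inv} and (i).
\end{proof}

\section{Generic eigenmaps are embeddings}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Simplicity is Lemma \ref{lem:regular}. There are countably many sets $I$, so fix one, with $|I|=N$, and put $J=I\cup\{0\}$.

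\emph{Part (a).} Choose $p>D$ with $2p<N$. For $\pi=(x,y,c)$ write $\ell_\pi(f)=f(x)-cf(y)$. By \eqref{eq:ratio}, if $\Phi_I(x)=\Phi_I(y)$, then \eqref{eq:coinc} holds with $c=\psi_0(x)/\psi_0(y)$.

For a finite set $M\subset\mathbb N$, let $\tau_M=(\tau_j)_{j\in M}$. Call a zero of a map $\R^M\to\R^{|M|}$ non-degenerate if the Jacobian is invertible there. We define two families of events, both of which include the condition that $\lambda_k$ is simple for $k\in J$.
\begin{itemize}
\item For $|M|=N+1$, the event $\Omega_M$ is that, for some $\pi$, the point $\tau_M$ is a non-degenerate zero of $\tau_M\mapsto(\ell_\pi(\psi_k))_{k\in J}$.
\item For $|M|>2p+N+2$, the event $\Omega'_M$ is that, for some $\pi$ and some $a\in\R^J$, the point $\tau_M$ is a non-degenerate zero of the gradient in $\tau_M$ of $\sum_ka_k\ell_\pi(\psi_k)$.
\end{itemize}
These events do not depend on the signs chosen for the $\psi_k$. They are projections of $\sigma$-compact sets, so they are measurable.

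Suppose that the conclusion of Lemma \ref{lem:regular} holds and that $\Phi_I$ is not injective. Apply Proposition \ref{pr:trans}, and recall that the $v_j$ have dense span. In case (i), some $\Omega_M$ occurs. In case (ii), the Hessian has arbitrarily large rank on the span of $v_1,\dots,v_j$ as $j\to\infty$. A symmetric matrix of rank $m$ has an invertible principal $m\times m$ submatrix, so some $\Omega_M'$ occurs. It remains to show that each of these events is null.

Fix $M$ and the coordinates outside $M$, and let $m=|M|$. Write $\mathsf F(\tau,\sigma)\in\R^m$ for the map in the definition of the event, where $\tau=\tau_M$, and $\sigma$ stands for $\pi$ or for $(\pi,a)$. Let $\mathsf T\subset\R^m$ be a closed ball, with rational center and radius, near which the $\lambda_k$ are simple and the $\psi_k$ have been chosen analytically. For an integer $L$, let $\mathsf P$ be the set of $\sigma$ whose real components are bounded by $L$ and for which
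\begin{equation}\label{eq:expand}
|\mathsf F(\tau,\sigma)-\mathsf F(\tau',\sigma)|\ge|\tau-\tau'|/L\qquad\text{for all }\tau,\tau'\in\mathsf T .
\end{equation}
Every non-degenerate zero $(\tau,\sigma)$ lies in one of the countably many sets $\mathsf T\times\mathsf P$.

Apply Proposition \ref{pr:cover} to the $\psi_k$ and their first derivatives in $\tau$. Use the resulting cover for $x$ and for $y$, and intervals of length $\epsilon$ for the real components of $\sigma$. This covers $\mathsf P$ by $C\epsilon^{-s}$ pieces on each of which $\mathsf F(\tau,\cdot)$ oscillates by at most $C\epsilon$, for all $\tau\in\mathsf T$. Here $s=2p+1$ for $\Omega_M$ and $s=2p+N+2$ for $\Omega_M'$. In both cases $s<m$.

If $\mathsf F(\tau,\sigma)=\mathsf F(\tau',\sigma')=0$ with $\sigma,\sigma'$ in the same piece, then \eqref{eq:expand} gives $|\tau-\tau'|\le CL\epsilon$. So the set of $\tau\in\mathsf T$ such that $\mathsf F(\tau,\sigma)=0$ for some $\sigma\in\mathsf P$ has outer measure $O(\epsilon^{m-s})$. It is therefore null, and Fubini's theorem shows that the event is null.

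Thus $\Phi_I$ is almost surely injective. It is continuous and $X$ is compact, so it is a homeomorphism onto its image.

\emph{Part (b).} Fix $x$, choose $p$ with $D<p<N$, and repeat the argument with only $y$ and $c$ varying. For $\Omega_M$ we now have $s=p+1<N+1$. So for each $x$, almost surely no $y\neq x$ has the same image as $x$. The set of pairs consisting of a sequence $(\tau_j)$ with simple spectrum and a point $x$ for which such a $y$ exists is Borel. Fubini's theorem gives (b).

\emph{Part (c).} Here $Q=n$ and $\beta=2$, and elliptic regularity gives $\DD\subset C^{1,\gamma}$ for every $\gamma<1$. In particular we may take $\alpha=1$, so $D=n$ and $\Phi_I$ is almost surely injective by (a).

If $d\Phi_I$ annihilates a unit vector $e$ at $x$, then \eqref{eq:coinc} holds for
\[
\ell(f)=\partial_ef(x)-cf(x),\qquad c=\partial_e\psi_0(x)/\psi_0(x).
\]
The functional $\ell\circ R_k$ is bounded on $L^q$ for $q>n$, so it is represented by some $u_k\in L^1$. As before, $\int u_kA_k\varphi=\ell(\varphi)$ for $\varphi\in\DD$. By elliptic regularity, $u_k$ has all the properties in Lemma \ref{lem:u} with $X'=X\setminus\{x\}$. These properties and \eqref{eq:coinc} are all that the proof of Proposition \ref{pr:trans} used about $\ell$, so that proposition applies.

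We now repeat the argument for (a), with $(x,y)$ replaced by $(x,e)$. The unit tangent bundle has dimension $2n-1$, so the count $\epsilon^{-2p}$ is replaced by $\epsilon^{-(2n-1)/\gamma}$. The exponent $(2n-1)/\gamma$ is less than $N$ for $\gamma$ close to $1$. Hence $\Phi_I$ is almost surely an immersion.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:residual}]
Suppose $g_i\to g$ uniformly. The corresponding forms and inner products differ by factors tending to $1$. So the eigenvalues converge, and the normalized eigenfunctions of simple eigenvalues converge in $L^2$, up to sign. By (K1) and (K2) these eigenfunctions are equicontinuous, so they converge uniformly.

For $|I|>2D$ and an integer $j\ge1$, consider the set of $g$ for which the eigenvalues indexed by $I$ are simple and $\Phi_I(x)\ne\Phi_I(y)$ whenever $d(x,y)\ge1/j$. By the previous paragraph and compactness, this set is open. It is dense by Theorem \ref{thm:main}, because the strictly positive densities in $\DD$ are dense and the perturbation in Definition \ref{def:random} can be arbitrarily small. Intersect these sets over $I$ and $j$.
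\end{proof}

\section{Fractals, manifolds and sharpness}

\subsection{The number of eigenfunctions}

Each space in the following table is a heat kernel space in its geodesic metric. The columns (a) and (b) give numbers of eigenfunctions that suffice in those parts of Theorem \ref{thm:main}, and $n$ is a positive integer.

\begin{center}
\begin{tabular}{l|c|c|c}
Space & $D$ & (a) & (b)\\ \hline
Sierpinski gasket & $\log9/\log5$ & $3$ & $2$\\
Vicsek set & $\log25/\log15$ & $3$ & $2$\\
Planar generalized Sierpinski carpets & $<2$ & $4$ & $2$\\
Compact surfaces, bounded measurable metric & $2$ & $5$ & $3$\\
Compact smooth $n$-manifolds, boundary allowed & $n$ & $2n+1$ & $n+1$\\
Compact $\mathrm{RCD}(K,n)$ spaces & $n$ & $2n+1$ & $n+1$
\end{tabular}
\end{center}

The bounds \eqref{eq:HK} are in \cite{Bar98} for the gasket and the Vicsek set, and in \cite{BB99,BBKT10} for carpets. A planar carpet has $Q<2\le\beta$. In the fourth row the metric is uniformly comparable to a smooth one, so (K1) applies with $Q=\beta=2$. In the last two rows $Q=n$, $\beta=2$ and $\alpha=1$. This is classical for manifolds with smooth boundary and Neumann conditions. For $\mathrm{RCD}$ spaces it follows from the Bishop--Gromov inequality, the heat kernel bounds of \cite{JLZ16}, and the Lipschitz regularization of the heat flow \cite{AGS14}.

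Generalized carpets in higher dimensions, including the Menger sponge, are also heat kernel spaces \cite{BB99,BBKT10}. For generic densities they too are embedded by finitely many eigenfunctions, with a bound that depends on $\alpha$ when $Q>\beta$.

\subsection{The hypotheses are needed}

\begin{pr}\label{pr:vicsek}
On the Vicsek set with $g=1$, no finite family of eigenfunctions separates points.
\end{pr}

\begin{proof}
Let $X_m$ be the cell of level $m$ at an outer corner. It meets the rest of $X$ at a single point. Reflect $X_m$ in its diagonal through that point, and extend by the identity. The resulting map $\sigma_m$ is a non-trivial homeomorphism preserving $\mu$ and $\EE$.

If $\phi$ is an eigenfunction with eigenvalue $\lambda$, then $f=\phi-\phi\circ\sigma_m$ satisfies the same equation and is supported in $X_m$. Hence
\[
\|f\|_2^2\le\mu(X_m)\|f\|_\infty^2\le Ce^{2\lambda}\mu(X_m)\|f\|_2^2,
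\]
and $f=0$ for large $m$. Any finite family of eigenfunctions is thus invariant under some $\sigma_m$.
\end{proof}

\begin{pr}
For each $n$ there is a box in $\R^n$, which has $D=n$, and a set $I$ with $|I|=2n$, such that $\Phi_I$ is not injective for any $g$ uniformly close to $1$. There is also a heat kernel space with $D=1$ on which the first two non-constant eigenfunctions are not injective for any $g$.
\end{pr}

\begin{proof}
Take $X=\prod_i[0,\pi l_i]$ with the numbers $l_i^{-2}$ rationally independent, so that the Neumann spectrum is simple. The box is an $\mathrm{RCD}(0,n)$ space. Let $I$ index the eigenfunctions $\cos(2x_i/l_i)$ and $\cos(3x_i/l_i)$, $1\le i\le n$.

The Chebyshev curve $t\mapsto(\cos2t,\cos3t)$, of the kind considered in \cite[Section 4.6]{A24}, crosses itself transversally at $t=\pi/6$ and $t=5\pi/6$. So $(x,y)\mapsto\Phi_I(x)-\Phi_I(y)$ has a non-degenerate zero in the interior of $X\times X$, off the diagonal. By the proof of Corollary \ref{cor:residual}, a uniformly small change of $g$ changes this map by a uniformly small amount. The zero persists, by topological degree.

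For the second statement, take the complete metric graph on five vertices. It has $Q=1$ and $\beta=2$, and it does not embed in the plane.
\end{proof}

Theorem \ref{thm:main} does not decide what happens for one prescribed density, and Proposition \ref{pr:vicsek} shows that self-similarity and heat kernel bounds alone cannot give a positive answer. The standard carpet has no local symmetries like the maps $\sigma_m$. This suggests the following statement, which we have not proved.

\begin{conj}
On the standard Sierpinski carpet with $g=1$, finitely many eigenfunctions define a topological embedding.
\end{conj}

\end{document}
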